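\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\epp}{\epsilon_{01}}
\newcommand{\epn}{\epsilon_{10}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}

\title{A Cube-Root Law for the Noise Threshold of Synchronous Circuits With Asymmetric Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much asymmetric noise can be tolerated by synchronous circuits, such as iterative decoders and self-correcting memories. Each gate has at most $k$ inputs, and its output independently deviates from $0$ to $1$ with probability $\epp$ and from $1$ to $0$ with probability $\epn$. Results are read from bundles of wires. For $\epp=0$, storage at positive rate and universal computation are shown to be possible if and only if $\epn<1-1/k$. For small $\epp>0$, the largest tolerable $\epn$ is shown to be $1-1/k-\Theta(\epp^{1/3})$. This law holds for arbitrary gates when $k\le 3$, and for unate and parity gates for every $k$, with no restriction on width, fan-out, or wiring between layers. The information bound of Evans and Schulman only gives a loss of order $\epp^{1/2}$. The reliable circuits are obtained from density evolution and from an LDPC code. The converse replaces most gates by random parity checks and tracks the number of checks through which the past can still be observed.
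\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{etting} a digital circuit make occasional errors can save energy, provided that the algorithm it runs corrects them. These errors, or \emph{deviations}, often have a preferred direction. A dynamic memory cell, for instance, loses its charge far more often than it gains one. A designer then needs to know how large the frequent deviation may be, and how rare the opposite one must remain.

For low-density parity-check (LDPC) decoders, such questions are studied with noisy density evolution (DE)~\cite{varshney}. Asymmetric deviations were considered in~\cite{huang} for the Gallager~B decoder. Dupraz and Leduc-Primeau~\cite{dupraz} extended DE to general asymmetric deviation models, and found that decoders with asymmetric parameters have better thresholds than symmetric ones. DE, however, evaluates a given decoder on a cycle-free graph. It does not say how much could be gained from asymmetry with other update rules or other graphs.

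Limits of this second kind go back to von Neumann~\cite{vonneumann} for computation, and to Taylor and Kuznetsov~\cite{taylor,kuznetsov} for LDPC memories. With symmetric noise, the largest tolerable noise level is known for formulas, that is, for cycle-free circuits, of fan-in two~\cite{evanspippenger,unger} and of odd fan-in~\cite{hajek,es2003}. These proofs use the independence of the gate inputs, which is lost as soon as wires fan out. For circuits, the best published bound that we know of is the information bound of Evans and Schulman~\cite{es1999}, which improves on~\cite{feder} and applies to asymmetric noise as well~\cite{polyanskiy}. It does not match the known constructions, see for instance~\cite{makur}. A different kind of asymmetry, in which the noise level depends on the gate type, is studied in~\cite{shutty}.

In this paper, we obtain matching bounds for strongly asymmetric deviations. We consider synchronous circuits of fan-in $k$, in which every gate output deviates independently from $0$ to $1$ with probability $\epp$ and from $1$ to $0$ with probability $\epn$. As in von Neumann's multiplexing, a result may be read from a bundle of wires. The contributions are the following.
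\begin{enumerate}
\item For $\epp=0$, reliable storage at positive rate and reliable computation are possible exactly when $\epn<1-1/k$.
\item As $\epp\to0$, the threshold for both tasks is
\[
\epn^*=1-\frac1k-\Theta\big(\epp^{1/3}\big).
\]
The converse, which is the main result, holds for every wiring between consecutive layers. It allows all gates when $k\le3$, and all unate and parity gates when $k\ge 4$. Thus DE gives the right exponent even for circuits with fan-out, whereas the information bound gives the exponent $1/2$.
\end{enumerate}

Several ingredients are classical. The converse in the first item is the percolation bound contained in~\cite{feder,es1999}, and the fact that OR gates can hold one bit against one-sided noise goes back to~\cite{stavskaya}. Writing a noisy rule as a random parity check is the cancellative duality of particle systems~\cite{holley,griffeath}, and related expansions are used for noisy cellular automata in~\cite{marcovici}. Those arguments require every rule to have such a form, which excludes AND gates and hence universal computation. The new step is to allow the other gates, and to show that each of them costs the circuit more than it can repair once $\epp$ is large enough.

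Section~\ref{sec:model} describes the circuits and the deviation model. Section~\ref{sec:results} defines the thresholds and states the results. Section~\ref{sec:ach} constructs reliable circuits from DE, and Section~\ref{sec:conv} proves the converse.

\section{Synchronous Circuits}\label{sec:model}
This section first describes the circuits, then the deviations, and then the relation with iterative decoders.

\subsection{Circuits without deviations}
A \emph{synchronous circuit} of fan-in $k\ge2$ has layers $0,1,\dots,T$, each of arbitrary finite width. The wires of layer $0$ carry the input. Each gate $w$ of layer $t\ge1$ applies a Boolean function $g_w$ to at most $k$ distinct wires of layer $t-1$, called its \emph{parents}. We identify a gate with its output wire. The fan-out is unrestricted, and the functions and the wiring may change from layer to layer.

A function is \emph{unate} if it is nondecreasing or nonincreasing in each variable. Constants, AND, OR, NAND, NOR, and all threshold functions are unate. We call a gate \emph{admissible} if it has at most three inputs, or is unate, or is a parity or its complement. For $k\le3$, every gate is admissible.

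\subsection{Asymmetric deviation model}
We denote by $z_u$ the value written on wire $u$, and by $\tilde z_u$ the value read from it. Independently for all wires,
\[
\PP(\tilde z_u=1\mid z_u=0)=\epp,\qquad \PP(\tilde z_u=0\mid z_u=1)=\epn ,
\]
where $\epp+\epn\le1$. All gates that read $u$ see the same value $\tilde z_u$, and $z_w$ is obtained by applying $g_w$ to the values read from the parents of $w$. Throughout the paper,
\begin{equation}
a=\epp,\qquad s=1-\epp-\epn,\qquad \delta=ks-1 ,
\end{equation}
so that $\PP(\tilde z_u=1\mid z_u)=a+sz_u$. Equivalently, a wire is \emph{open} ($\tilde z_u=z_u$) with probability $s$, stuck at $1$ with probability $a$, and stuck at $0$ with probability $\epn$.

We will use the following operation, called \emph{thinning}. If each written value is independently kept with probability $\theta$ and otherwise replaced by $0$, then $a$ is unchanged and $s$ becomes $\theta s$.

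\subsection{Faulty decoders as synchronous circuits}
A clocked decoder in which every gate output is stored in a faulty register becomes a synchronous circuit when it is unrolled in time. Reliably stored channel outputs are absorbed into the functions $g_w$. In the Gallager~B decoder, check nodes are parities and variable nodes are threshold functions of the incoming messages, also with the asymmetric thresholds of~\cite{dupraz}. All these gates are admissible. The Tanner graph may have any number of short cycles, and the extrinsic principle is not required.

\section{Noise Thresholds With Asymmetric Deviations}\label{sec:results}

\subsection{Threshold definition}
We say that \emph{storage is reliable} if there is $r>0$ with the following property. For all large $N$, some periodic synchronous circuit with at most $N$ gates per period retains any of at least $2^{rN}$ messages for at least $2^{rN}$ layers, with error probability at most $2^{-rN}$. The message is written on layer $0$ by an ideal encoder, and is recovered from the last layer by an ideal decoder.

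We say that \emph{computation is reliable} if there are an integer $B$ and a readout map $\{0,1\}^B\to\{0,1\}$ with the following property. Every Boolean function, of any number of variables, has a synchronous circuit with $B$ output wires whose readout is correct with probability at least $2/3$ on every input. Here, layer $0$ carries copies of the variables and of their complements. A bundle is needed because a single wire cannot be read as $1$ with probability above $1-\epn$.

For either task, the \emph{threshold} $\epn^*(\epp)$ is the supremum of the values $\epn$ for which it is reliable.

\subsection{Main results}
\begin{theorem}\label{th:ach}
For every $k\ge2$, there is $c>0$ such that storage and computation are reliable whenever $\delta>0$ and $\epp\le c\,\delta^3$. Only AND, OR, and constant gates are needed.
\end{theorem}

For a set $S$ of wires of layer $T$, let $\Delta(S)$ be the largest total variation distance between the laws of $(\tilde z_u)_{u\in S}$ under two assignments of layer $0$.

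\begin{theorem}\label{th:conv}
For every $k\ge2$, there are $C,\epsilon_0>0$ such that the following holds for every synchronous circuit of fan-in $k$, every $T\ge1$, and every $S$.
\begin{enumerate}
\item If $\epp=0$ and $\delta\le0$, then $\Delta(S)\le k^2|S|/T$.
\item If $0<\epp\le\epsilon_0$, $\epp\ge C\delta^3$, and all gates are admissible, then
\[
\Delta(S)\le 2|S|\,(1-\epp)^T .
\]
\end{enumerate}
\end{theorem}

In both cases, the entire state of a circuit of width $N$ forgets its input after $O(N)$ layers, so storage is not reliable. Computing the parity of $n$ bits on $B$ wires requires $T\ge\log_k(n/B)$, so computation is not reliable either. Since $\epn=1-1/k-\epp-\delta/k$, we obtain the thresholds.

\begin{corollary}\label{cor}
For synchronous circuits of fan-in $k$ with $\epp=0$, storage and computation are each reliable if and only if $\epn<1-1/k$. With admissible gates and small enough $\epp>0$, the thresholds of both tasks satisfy
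\[
\frac1k\Big(\frac{\epp}{C}\Big)^{1/3}\le 1-\frac1k-\epp-\epn^*(\epp)\le\frac1k\Big(\frac{\epp}{c}\Big)^{1/3}.
\]
\end{corollary}

The second part of Theorem~\ref{th:conv} also limits iterative decoding. Under its assumptions, a decoder with $N$ registers could be reset to any state $O(\epp^{-1}\log N)$ clock cycles before it stops, with a vanishing effect on the law of its output.

\subsection{Comparison with the information bound}
The bound of~\cite{es1999,polyanskiy} shows that circuits forget their input when
\begin{equation}\label{eq:es}
k\Big(\sqrt{(1-\epp)(1-\epn)}-\sqrt{\epp\epn}\Big)^2<1 .
\end{equation}
With symmetric deviations, this rules out error rates above $0.147$ for $k=2$ and above $0.212$ for $k=3$. By Corollary~\ref{cor}, one-sided deviations can be tolerated at any average rate $(\epp+\epn)/2$ below $1/4$ and $1/3$, respectively.

When $\epp$ and $\delta$ tend to $0$, the left side of~\eqref{eq:es} is $1+\delta-(2+o(1))\sqrt{(k-1)\epp}$. The bound therefore needs $\epp$ of order $\delta^2$, while Theorem~\ref{th:conv} needs only order $\delta^3$.

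The exponent $3$ has an informal explanation. Layers of OR gates amplify a small density of ones by $1+\delta$ per layer, up to a density of order $\delta$. An AND of two such signals has density of order $\delta^2$. During the $1/\delta$ layers needed to double it, false ones accumulate to a density of order $\epp/\delta$. The signal survives when $\delta^2$ dominates $\epp/\delta$.

\section{Reliable Circuits From Density Evolution}\label{sec:ach}
This section proves Theorem~\ref{th:ach}. We build a cell for the function
\[
\varphi(x_1,x_2,x_3,x_4)=(x_1\wedge x_2)\vee(x_3\wedge x_4),
\]
which gives AND, OR, and the identity by repeating inputs. Logical values are carried by bundles of $B$ wires. Given levels $\ell<h$, a bundle is \emph{low} if the fraction of ones read from it is at most $\ell$, and \emph{high} if this fraction is at least $h$.

\begin{lemma}\label{lem:cell}
For every $k\ge2$ and $\eta\in(0,1)$, there is $c>0$ with the following property. If $\delta>0$ and $a\le c\delta^3$, then there are $B$, levels $\ell<h$, and a synchronous circuit from four bundles to one bundle such that, for all values read from the input bundles, each of the following holds with probability at least $1-\eta$.
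\begin{enumerate}
\item If bundles $1$ and $2$ are high, or bundles $3$ and $4$ are high, then the output is high.
\item If each of these two pairs contains a low bundle, then the output is low.
\end{enumerate}
In addition, a bundle written with all zeros is low, and a bundle written with all ones is high, each with probability at least $1-\eta$.
\end{lemma}

If $s\ge1-\eta/3$, it suffices to take $B=1$, $\ell=0$, $h=1$, and the three-gate formula for $\varphi$. We now assume $s<1-\eta/3$.

\subsection{Density evolution equations}
Let $\delta_0$ be a small constant that depends on $k$ and $\eta$, and set
\[
\delta_1=\min(\delta,\delta_0),\qquad s_1=\frac{1+\delta_1}{k},\qquad h=\frac{\delta_1}{4k},\qquad \ell=\frac{h}{10^{8}k^{7}} .
\]
Since $\delta\le k$, we can choose $c$ so that $a\le c\delta^3$ implies
\begin{equation}\label{eq:asmall}
a\le \frac{\delta_1h\ell}{128k}.
\end{equation}
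We thin the gates so that $s$ becomes $s_1$. A $k$-input OR gate whose inputs are independently equal to $1$ with probability $u$ is then read as $1$ with probability
\[
F(u)=a+s_1\big(1-(1-u)^k\big).
\]
From $\frac{ku}{1+ku}\le1-(1-u)^k\le ku-u^2$, the iterates of $F$ satisfy
\begin{align}
F^m(u)&\le(1+\delta_1)^m\Big(u+\frac a{\delta_1}\Big),\label{eq:up}\\
\frac1{F^m(u)}-\frac1{4h}&\le(1+\delta_1)^{-m}\Big(\frac1u-\frac1{4h}\Big).\label{eq:down}
\end{align}
For $u\ge4k\delta_1$, we also have $F(u)\le u-u^2/(2k)$, hence $1/F(u)\ge1/u+1/(2k)$. As $F$ is increasing, the choice $m_0=\lceil1/(2\delta_1)\rceil$ gives
\begin{equation}\label{eq:cap}
F^{m_0}(u)\le4k\delta_1=16k^2h\quad\text{for all }u\in[0,1].
\end{equation}

Let $m$ be the least integer with $(1+\delta_1)^m\ge8k/h$. Consider a layer of AND gates, each acting on the first or on the second pair of signals with probability $1/2$, followed by $m$ layers of OR gates. Its DE equation is
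\[M(v_1,v_2,v_3,v_4)=F^m\Big(a+s_1\frac{v_1v_2+v_3v_4}2\Big).
\]
If $v_1,v_2\ge h$ or $v_3,v_4\ge h$, the argument of $F^m$ is at least $h^2/(2k)$, and~\eqref{eq:down} gives $M\ge2h$. In all cases, $(1+\delta_1)^m\le16k/h$, so~\eqref{eq:asmall} and~\eqref{eq:up} give
\begin{equation}\label{eq:M}
M\le\frac{16k}h\max(v_1v_2,v_3v_4)+\frac\ell4 .
\end{equation}

The DE map of the cell is defined by
\[
v_i=F^{m_0}(u_i),\qquad v=M(v_1,v_2,v_3,v_4),\qquad \Phi(u_1,u_2,u_3,u_4)=M(v,v,v,v).
\]
If both densities of a pair are at least $h$, then so are the corresponding $v_i$ by~\eqref{eq:down}, and $\Phi\ge2h$. If $u_i\le\ell$, then $v_i\le4\ell$ by~\eqref{eq:up}. When each pair contains such an input, \eqref{eq:cap} and~\eqref{eq:M} give $v\le1025k^3\ell$. A second use of~\eqref{eq:M} then gives $\Phi\le\ell/2$.

\subsection{Finite cell}
We build $B$ independent random trees of depth $H=m_0+2(m+1)$ that follow the above layers, one for each output wire. The \emph{shape} of a tree consists of the choices of pairs and of the gates replaced by $0$ in the thinning. Each leaf reads an independent, uniformly chosen wire of the appropriate input bundle. We show that one realization works for all the values $x\in\{0,1\}^{4B}$ read from the inputs.

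Let $p_i(x)$ be the probability, over the deviations, that output $i$ is read as $1$. Let $\bar p_i(x)$ be its average over the leaves, given the shape. Then $\bar p_i(x)$ depends only on the four densities $u$ of $x$, and its mean is $\Phi(u)$. Changing a leaf changes $p_i(x)$ by at most $s^H$, and has no effect if a gate between that leaf and the root was replaced by $0$. The expected number of other leaves is at most $(ks_1/s)^H$. By the Efron--Stein inequality,
\[
\EE\big(p_i(x)-\bar p_i(x)\big)^2\le\big(s(1+\delta_1)\big)^H\le e^{-\eta H/6},
\]
where we took $\delta_0\le\eta/6$.

Set $\zeta=\ell/8$, which is a fixed multiple of $\delta_1$. Since $H\ge\delta_1^{-1}\ln(1/\delta_1)$, Chebyshev's inequality gives $\PP(|p_i(x)-\bar p_i(x)|>\zeta)\le2^{-6/\zeta}$ when $\delta_0$ is small enough. For a given $x$, this event occurs for more than $\zeta B$ trees with probability at most $2^B2^{-6B}$. A union bound over the $2^{4B}$ inputs leaves a probability of at most $2^{-B}$.

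There are only $(B+1)^4$ density vectors. By Hoeffding's inequality, the average of the $\bar p_i$ is within $\zeta$ of $\Phi(u)$ for all of them, with probability tending to $1$ as $B$ grows. We can therefore fix the trees so that the average of the $p_i(x)$ is within $3\zeta$ of $\Phi(u)$ for every $x$. Given $x$, the outputs are independent. For large $B$, their density is thus within $4\zeta=\ell/2$ of $\Phi(u)$ with probability at least $1-\eta$. This proves the two items of Lemma~\ref{lem:cell}. Its last assertion follows from $a\le\ell/2$ and $s\ge2h$. \qed

\subsection{Computation}
We say that a cell \emph{fails} if it violates an item of Lemma~\ref{lem:cell}. Every Boolean function is given by a layered formula of $\varphi$ gates acting on the variables and their complements. Following~\cite{vonneumann}, we implement each subformula recursively in four independent copies, and feed these copies to one more cell.

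Suppose that each bundle entering a gate has the correct level with probability at least $1-2\eta$. Each copy is then correct with probability at least $1-9\eta$. The last cell is correct unless it fails or two copies are incorrect, which has probability at most $\eta+6(9\eta)^2\le2\eta$ for $\eta\le1/486$. By induction, testing whether the output bundle is high gives reliable computation.

\subsection{LDPC memory}
We adapt the expander memory of~\cite{chilappagari}. It is standard~\cite{sipser} that there are constants $d$ and $\alpha>0$ with the following property. For all large even $n$, some Tanner graph has $n$ variable nodes of degree $d$, at most $n/2$ check nodes of degree at most $2d$, and at least $\frac{31}{32}d|X|$ neighbors for every set $X$ of at most $\alpha n$ variable nodes. At most $d|X|/16$ edges from such a set lead to checks with two or more neighbors in $X$. The code has rate at least $1/2$ and minimum distance greater than $\alpha n$.

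Each code bit is stored on two bundles, labeled $0$ and $1$. The bit is \emph{good} if the bundle labeled with its value is high and the other one is low, and it is \emph{bad} otherwise. In one round, bundle $b$ of bit $i$ is recomputed by a disjunction of conjunctions. There is one term for each set of more than $d/2$ checks of $i$, and each assignment of their other bits under which all these checks imply that bit $i$ equals $b$. The term is the AND of the bundles that represent this assignment. We implement these formulas with disjoint sets of cells, padded to a common depth. At most $Q$ cells are used per bit, where $Q$ is an absolute constant.

Call bit $i$ \emph{exposed} if at least half of its checks contain a bad bit other than $i$. If $i$ is not exposed, then some term for the true value has only high inputs. Since two majorities intersect, every term for the false value has a low input. Hence $i$ is good after the round, unless one of its cells fails.

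Let $\mu=\lfloor\alpha n/2\rfloor$, and suppose that the set $E$ of bad bits has size at most $\mu$. For any set $E'$ of at most $\mu$ exposed bits, expansion of $E\cup E'$ gives
\[
\frac d2|E'|\le\frac d{16}\big(|E|+|E'|\big).
\]
Thus at most $\mu/7$ bits are exposed. Given the past, different bits suffer cell failures independently. More than $\mu/2$ of them do so with probability at most $2^n(Q\eta)^{\mu/2}$, which is at most $2^{-n}$ for a small absolute constant $\eta$. The same bound applies to the initial writing.

With probability at least $1-2^{1-n/2}$, there are therefore at most $\mu$ bad bits after $\lfloor2^{n/2}\rfloor$ rounds, and minimum-distance decoding recovers the codeword. One round uses $O(n)$ gates, so storage is reliable. This completes the proof of Theorem~\ref{th:ach}. \qed

\section{Converse for Arbitrary Wiring}\label{sec:conv}
This section proves Theorem~\ref{th:conv}. We first recall the percolation argument for one-sided deviations. We then treat two-sided deviations by exploring the circuit backward from $S$.

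\subsection{One-sided deviations}
Assume $a=0$ and $s\le1/k$. Let $\kappa_t$ be the largest probability that a gate of layer $t$ is joined to layer $0$ by a path of open wires in the earlier layers. By Harris's inequality~\cite{harris},
\[
\kappa_{t+1}\le1-(1-\kappa_t/k)^k\le\kappa_t-\kappa_t^2/k^2 ,
\]
so $\kappa_T\le k^2/T$. If no gate of $S$ is joined to layer $0$, the values on $S$ do not depend on the input. This proves the first part.

\subsection{Sampling one layer}
For the second part, set
\begin{equation}\label{eq:const}
\beta=\frac1{3k},\qquad K=32k^7,\qquad C=\frac{8\cdot48^2K}{\beta^3}.
\end{equation}
By thinning, a circuit with a smaller value of $s$ is a mixture of admissible circuits with a larger value of $s$. We may thus assume $a=C\delta^3$. By the choice of $\epsilon_0$, we may also assume that $\delta$ is as small as needed in terms of $k$, and that $a\le\delta$. Let
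\begin{equation}\label{eq:L}
L=\Big\lfloor\frac\beta{24\delta}\Big\rfloor\ge\frac\beta{48\delta}.
\end{equation}

Consider a set $A$ of gates in one layer. We call $w\in A$ \emph{clean} if it has exactly $k$ parents, if none of them is a parent of another gate of $A$, and if $g_w(e_i)\ne g_w(0)$ for every unit vector $e_i$. The other gates of $A$ are \emph{dirty}. Given the values $z$ written on the previous layer, the values written by the clean gates are independent of each other and of those written by the dirty gates.

\begin{lemma}\label{lem:clean}
Let $w$ be clean and admissible. Given $z$, the value $z_w$ can be generated by a random rule, drawn independently of $z$, of one of two forms:
\begin{enumerate}
\item $z_w$ is a \emph{fresh} uniform bit, in which case we set $D_w=\emptyset$;
\item $z_w=g_w(0)\oplus\bigoplus_{u\in D_w}z_u$ for a set $D_w$ of parents.
\end{enumerate}
The first form has probability at least $2a$. Moreover, $\EE|D_w|\le1+\delta$ and $\PP(|D_w|\ge2)\ge1/(4k^2)$.
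\end{lemma}

The proof is given in Appendix~\ref{app:clean}. To \emph{sample} $A$, we draw these rules independently for the clean gates, without drawing the values of the fresh bits. For each parent of a dirty gate, we draw whether it is open, stuck at $0$, or stuck at $1$. A dirty gate $w$ then becomes a deterministic function of $z$. We denote by $D_w$ the set of variables on which this function depends, all of which are open parents. In particular, $\EE|D_w|\le1+\delta$ for every $w\in A$.

\begin{lemma}\label{lem:dirty}
If $A$ has $b$ dirty gates, the union of their sets $D_w$ has expected size at most $(1+\delta-\beta)b$.
\end{lemma}

\begin{proof}
Each parent belongs to the union with probability at most $s$. Divide this probability equally among the gates of $A$ that read the parent. A gate with fewer than $k$ parents, or with a shared parent, receives at most $(k-\frac12)s$. Any other dirty gate has $g_w(e_i)=g_w(0)$ for some $i$. Its parent $i$ is not in $D_w$ when all its other parents are stuck at $0$, so this gate receives at most $ks-s\,\epn^{k-1}$. Finally, $s\ge1/k$, and $\epn^{k-1}\ge1/3$ for small $\delta$ because $(1-1/k)^{k-1}>1/e$.
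\end{proof}

The next lemma will show that a dirty gate rarely remains nonlinear in the distant past. It is proved in Appendix~\ref{app:paths}.

\begin{lemma}\label{lem:paths}
Let $A_1,\dots,A_{L+1}$ be sets in successively earlier layers, generated as follows. Given all previous choices, $A_i$ is sampled. Each $w\in A_i$ receives arcs to a subset of $D_w$, chosen in any way, and $A_{i+1}$ is the set of endpoints of these arcs. For any fixed $D\subseteq A_1$ with $|D|\le k$, the probability that there are two vertex-disjoint paths from $D$ to $A_{L+1}$ is at most $32k^6/L^2$.
\end{lemma}

\subsection{Backward reduction of the circuit}
We refer to layer $T-j$ as \emph{depth} $j$. For $j=0,\dots,T$, we construct a random state, whose law does not depend on the input of the circuit. It consists of:
\begin{itemize}
\item a set $A_j$ of wires of depth $j$, called the \emph{frontier};
\item a deterministic circuit whose input nodes are the $z_u$, $u\in A_j$, and whose other nodes are the elements of $A_0,\dots,A_{j-1}$, each reading only deeper nodes;
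\item a list of $R_j$ \emph{checks}, each of which is an XOR of nodes of this circuit;
\item a Markov kernel from $\FF^{R_j}$ to $\{0,1\}^S$.
\end{itemize}
Arcs are directed from a node to the nodes that it reads. The dirty gates of depths $j-L,\dots,j-1$ are called \emph{pending}. We maintain three properties.
\begin{enumerate}
\item[(P1)] Run the true circuit up to depth $j$, independently of the state. Evaluate the checks on the resulting $z_u$, and apply the kernel. For every input, the result, averaged over the state, has the law of $(z_u)_{u\in S}$.
\item[(P2)] Every non-input node that is not pending is an affine function over $\FF$ of the nodes that it reads.
\item[(P3)] $R_j\le|A_j|$.
\end{enumerate}
Initially, $A_0=S$, the checks are the $z_u$ for $u\in S$, and the kernel is the identity. By (P1) at $j=T$, the output does not depend on the input when $R_T=0$. Hence
\begin{equation}\label{eq:tv}
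\Delta(S)\le\PP(R_T\ge1)\le\EE R_T .
\end{equation}

Call $v\in A_j$ \emph{covered} if there is a path to it from a pending node. If $v$ is not covered, all nodes with a path to $v$ are affine. The vector of checks then has the form
\begin{equation}\label{eq:col}
\mathbf r=z_v\,\mathbf c_v\oplus\mathbf r',
\end{equation}
where the vector $\mathbf c_v$ is determined by the state, and $\mathbf r'$ does not depend on $z_v$. Step $j$, which leads from depth $j$ to depth $j+1$, consists of four operations.

\emph{1) Substitution.} Sample $A_j$. Replace each dirty gate and each covered clean gate by its sampled rule. If a covered clean gate is a fresh bit, draw this bit and treat it as a constant.

\emph{2) Elimination.} Go through the uncovered clean gates $v$ in a fixed order, computing $\mathbf c_v$ from the current list of checks. If $\mathbf c_v=0$, replace $v$ by the constant $0$. This does not change the checks, and we say that $v$ is \emph{discarded}. Otherwise, we say that $v$ is \emph{tested}, and we look at its rule. If the rule is affine, substitute it.

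If the rule is a fresh bit, choose a linear map $\pi$ with null space $\{0,\mathbf c_v\}$ onto a space of one dimension less. By~\eqref{eq:col}, given all the other variables, $\mathbf r$ is uniform on the two preimages of $\pi\mathbf r'$. We may therefore replace $v$ by $0$, replace the checks by $\pi\mathbf r$, and let the kernel start by choosing a uniform preimage. This removes one check.

After these two operations, let $A_{j+1}$ be the set of wires read by the substituted rules.

\emph{3) Settlement.} Consider in turn each dirty gate $w$ of depth $j-L$. Suppose first that there are no two vertex-disjoint paths from $D_w$ to $A_{j+1}$. By Menger's theorem, a set of at most one node meets all such paths. The value of $w$ is then a constant or a function of that one node. Every Boolean function of one bit is affine, and we replace the rule of $w$ by this function.

Suppose now that two such paths exist. All nodes with a path to $w$ have depth less than $j-L$, and are therefore affine. Thus~\eqref{eq:col} holds with $w$ in place of $v$. We replace $w$ by $0$ and append the $z_u$, $u\in D_w$, to the list of checks. From these, the kernel can recompute $z_w$, and then the previous checks. This adds at most $k$ checks.

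\emph{4) Reset.} If there are now more than $|A_{j+1}|$ checks, replace them by the $z_u$, $u\in A_{j+1}$, and let the kernel evaluate the previous checks.

None of these operations changes the law in (P1). The third restores (P2), and the fourth restores (P3). Note that the arcs leaving a node are not modified between its substitution and its settlement. The paths from a pending node therefore use only arcs created by the first two operations.

\subsection{Evolution of the number of checks}
Let $n_j=\EE|A_j|$ and $r_j=\EE R_j$. Let $b_j$ be the expected number of gates of $A_j$ that are dirty or discarded, with $b_j=0$ for $j<0$. Let $m_j$ be the expected number of covered gates of $A_j$.

Whether a clean gate is discarded or tested is decided before its own rule is looked at. By Lemmas~\ref{lem:clean} and~\ref{lem:dirty},
\begin{equation}\label{eq:n}
n_{j+1}\le(1+\delta)n_j-\beta b_j .
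\end{equation}
Given the past, every substituted gate has at most $1+\delta$ outgoing arcs on average. Counting the paths from pending nodes gives
\begin{equation}\label{eq:m}
m_j\le\sum_{i=1}^L(1+\delta)^i\,b_{j-i}.
\end{equation}
The expected number of tested gates is at least $n_j-b_j-m_j$, and each of them removes a check with probability at least $2a$. For a dirty gate of depth $j-L$, we apply Lemma~\ref{lem:paths} conditionally on everything up to the end of step $j-L$. It shows that the gate adds at most $K/L^2$ checks on average. A reset only decreases the number of checks, so
\begin{equation}\label{eq:r}
r_{j+1}\le r_j-2a\,(n_j-b_j-m_j)+\frac K{L^2}\,b_{j-L}.
\end{equation}

Set $\rho=1/(1-a)$, and write $\hat x=\sum_{j=0}^{T-1}\rho^jx_j$ for a sequence $x$. Multiplying~\eqref{eq:n} by $\rho^j$ and summing gives $(1-a)(\hat n-|S|)\le(1+\delta)\hat n-\beta\hat b$. Since $a\le\delta$,
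\begin{equation}\label{eq:b}
\beta\hat b\le2\delta\hat n+|S| .
\end{equation}
By~\eqref{eq:L}, we have $\big((1+\delta)\rho\big)^L\le2$, so~\eqref{eq:m} gives $\hat m\le2L\hat b$. Property (P3) gives $\hat r\le\hat n$. Summing~\eqref{eq:r} in the same way, we obtain
\begin{align*}
\rho^{T-1}r_T&\le|S|+a\hat r-2a\hat n+2a(\hat b+\hat m)+\frac{2K}{L^2}\,\hat b\\
&\le|S|-a\hat n+\Big(6aL+\frac{2K}{L^2}\Big)\hat b .
\end{align*}
Both terms in the parentheses are at most $a\beta/(4\delta)$. For the first, this follows from $L\le\beta/(24\delta)$. For the second, it follows from $L\ge\beta/(48\delta)$ and $a=C\delta^3$, with $C$ given by~\eqref{eq:const}. Using~\eqref{eq:b},
\[
\rho^{T-1}r_T\le|S|-a\hat n+\frac a{2\delta}\big(2\delta\hat n+|S|\big)\le\frac32|S| .
\]
As $a\le1/4$, we conclude that $r_T\le2|S|(1-a)^T$. With~\eqref{eq:tv}, this proves Theorem~\ref{th:conv}. \qed

\section{Conclusion}
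For synchronous circuits of fan-in $k$, one-sided deviations can be tolerated exactly up to $1-1/k$. With admissible gates, a small probability $\epp$ of deviating in the other direction lowers this threshold by an amount of order $\epp^{1/3}$. Asymmetry thus brings a large gain, but this gain is more fragile than the information bound suggests, and no choice of wiring changes the exponent.

Three questions are left open. The constants $c$ and $C$ are far apart, and we do not know whether fan-out changes the leading constant. For $k\ge4$, the cube-root converse does not cover all gates. It also does not cover circuits in which a wire may skip layers without deviating.

\appendices

\section{Parity Representation of Clean Gates}\label{app:clean}
We prove Lemma~\ref{lem:clean}. After complementing the output if necessary, we may assume that $g=g_w$ satisfies $g(0)=0$ and $g(e_i)=1$ for all $i$. Let $G$ be the multilinear extension of $g$, and let $\partial_D$ denote the mixed derivative in the variables of $D$. Set $\psi_i=(-1)^{z_i}$ and $q=a+s/2$. Parent $i$ is read as $1$ with probability $p_i=q-s\psi_i/2$. Expanding $G$ around $q\one$ gives
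\begin{equation}\label{eq:fourier}
\EE\big[(-1)^{z_w}\mid z\big]=1-2G(p)=\sum_Dc_D\prod_{i\in D}\psi_i ,
\end{equation}
where $c_\emptyset=1-2G(q\one)$ and, for $D\ne\emptyset$,
\[
c_D=2(s/2)^{|D|}\sigma_D,\qquad\sigma_D=(-1)^{|D|+1}\,\partial_DG(q\one).
\]

We claim that all these coefficients are nonnegative for small $\delta$. Since $q\to1/(2k)$, we have $G(q\one)\le1-(1-q)^k<1/2$, so $c_\emptyset>0$. If $g$ is unate, the conditions on $g(0)$ and $g(e_i)$ force it to be the OR, and $\sigma_D=(1-q)^{k-|D|}$. If $g$ is the parity, then $\sigma_D=2^{|D|-1}(1-2q)^{k-|D|}$. These two cases include all clean gates with $k=2$. For $k=3$,
\[
G(p)=p_1+p_2+p_3-\sum_{i<j}\gamma_{ij}p_ip_j+\tau p_1p_2p_3 ,
\]
where $\gamma_{ij}=2-g(e_i+e_j)\in\{1,2\}$ and $\tau=g(1,1,1)-3+\sum_{i<j}\gamma_{ij}\in[0,4]$. Hence $\sigma_D\ge1-4q>0$ for $|D|\in\{1,2\}$, and $\sigma_D=\tau\ge0$ for $|D|=3$. This proves the claim.

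Setting $\psi=\one$ in~\eqref{eq:fourier} gives $\sum_Dc_D=1-2G(a\one)$. We output the parity of the variables in $D$ with probability $c_D$, and a fresh bit with the remaining probability
\[
2G(a\one)\ge2ka(1-a)^{k-1}\ge2a .
\]
This rule reproduces~\eqref{eq:fourier}, which determines the law of $z_w$. Differentiating the polynomial identity in~\eqref{eq:fourier} at $\psi=\one$ gives
\[
\PP(i\in D_w)=s\,\partial_iG(a\one)\le s,\qquad
\PP\big(\{1,2\}\subseteq D_w\big)=-\frac{s^2}2\,\partial_1\partial_2G(a\one).
\]
The first relation gives $\EE|D_w|\le1+\delta$. Since $-\partial_1\partial_2G(0)=2-g(e_1+e_2)\ge1$, the second probability is at least $s^2/4\ge1/(4k^2)$ for small $a$. \qed

\section{Probability of Two Disjoint Paths}\label{app:paths}
We prove Lemma~\ref{lem:paths}. The sampling of a layer depends on the previous choices, so the van den Berg--Kesten inequality~\cite{bk} does not apply directly. We use its splitting argument one layer at a time.

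For a family $\mathcal F$ of pairs of distinct wires, let $\Pi_\kappa(\mathcal F)$ be the probability that both wires of some pair are marked, when wires are marked independently with probability $\kappa$. Let $\mathcal F_i$ be the family of pairs in $A_i$ that are reached from $D$ by two vertex-disjoint paths. We first show that
\begin{equation}\label{eq:step}
\EE\big[\Pi_\kappa(\mathcal F_{i+1})\mid\text{past}\big]\le\Pi_{f(\kappa)}(\mathcal F_i),
\qquad f(\kappa)=(1+\delta)\kappa-\frac{\kappa^2}{4k^2}.
\end{equation}

Mark the wires in the layer of $A_{i+1}$. To each clean gate $w\in A_i$, attach the indicator that $D_w$ contains a marked wire. For each parent $u$ of a dirty gate, form the indicator that $u$ is open and marked, and attach it to all the gates of $A_i$ that read $u$. These indicators are independent. If a pair of $\mathcal F_{i+1}$ is marked, then the following event $\mathcal E$ occurs: for some $\{w,w'\}\in\mathcal F_i$, two distinct indicators, attached to $w$ and to $w'$ respectively, are both equal to $1$.

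Replace one shared indicator by independent copies, one for each gate to which it is attached, and condition on all the other indicators. If $\mathcal E$ holds when the shared indicator is $0$, it still holds after the replacement. If $\mathcal E$ holds only when the shared indicator is $1$, then a witnessing pair uses it for just one gate, and it suffices that the copy of that gate be $1$. The replacement therefore does not decrease $\PP(\mathcal E)$.

After all such replacements, the events that a gate has an indicator equal to $1$ are independent. For a dirty gate, the probability of this event is at most $1-(1-s\kappa)^k\le ks\kappa-s^2\kappa^2\le f(\kappa)$. For a clean gate, Lemma~\ref{lem:clean} bounds it by
\[
\kappa\,\EE|D_w|-\kappa^2\,\PP(|D_w|\ge2)\le f(\kappa).
\]
This proves~\eqref{eq:step}.

Let $\kappa_t=8k^2/t$ for $t\ge8k^2$. If $t\le1/\delta$, then
\[
f(\kappa_t)=\kappa_t\Big(1+\delta-\frac2t\Big)\le\kappa_t\Big(1-\frac1t\Big)\le\kappa_{t+1}.
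\]
Since $8k^2+L\le1/\delta$ for small $\delta$, we can apply~\eqref{eq:step} $L$ times, starting from $\kappa_{8k^2}=1$. We obtain
\[
\PP(\mathcal F_{L+1}\ne\emptyset)=\EE\,\Pi_1(\mathcal F_{L+1})\le\Pi_{\kappa_{8k^2+L}}(\mathcal F_1)\le\binom k2\Big(\frac{8k^2}L\Big)^2\le\frac{32k^6}{L^2},
\]
which is the stated bound. \qed

\begin{thebibliography}{99}

\bibitem{varshney}
L.~R. Varshney, ``Performance of LDPC codes under faulty iterative decoding,'' \emph{IEEE Transactions on Information Theory}, vol.~57, no.~7, pp. 4427--4444, 2011.

\bibitem{huang}
C.-H. Huang, Y.~Li, and L.~Dolecek, ``Gallager B LDPC decoder with transient and permanent errors,'' \emph{IEEE Transactions on Communications}, vol.~62, no.~1, pp. 15--28, 2014.

\bibitem{dupraz}
E.~Dupraz and F.~Leduc-Primeau, ``Noisy density evolution with asymmetric deviation models,'' arXiv:2005.05788, 2020.

\bibitem{vonneumann}
J.~von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' in \emph{Automata Studies}. Princeton University Press, 1956, pp. 43--98.

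\bibitem{taylor}
M.~G. Taylor, ``Reliable information storage in memories designed from unreliable components,'' \emph{Bell System Technical Journal}, vol.~47, no.~10, pp. 2299--2337, 1968.

\bibitem{kuznetsov}
A.~V. Kuznetsov, ``Information storage in a memory assembled from unreliable components,'' \emph{Problems of Information Transmission}, vol.~9, no.~3, 1973.

\bibitem{evanspippenger}
W.~Evans and N.~Pippenger, ``On the maximum tolerable noise for reliable computation by formulas,'' \emph{IEEE Transactions on Information Theory}, vol.~44, no.~3, pp. 1299--1305, 1998.

\bibitem{unger}
F.~Unger, ``Noise threshold for universality of two-input gates,'' \emph{IEEE Transactions on Information Theory}, vol.~54, no.~8, pp. 3693--3698, 2008.

\bibitem{hajek}
B.~Hajek and T.~Weller, ``On the maximum tolerable noise for reliable computation by formulas,'' \emph{IEEE Transactions on Information Theory}, vol.~37, no.~2, pp. 388--391, 1991.

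\bibitem{es2003}
W.~S. Evans and L.~J. Schulman, ``On the maximum tolerable noise of $k$-input gates for reliable computation by formulas,'' \emph{IEEE Transactions on Information Theory}, vol.~49, no.~11, pp. 3094--3098, 2003.

\bibitem{es1999}
W.~S. Evans and L.~J. Schulman, ``Signal propagation and noisy circuits,'' \emph{IEEE Transactions on Information Theory}, vol.~45, no.~7, pp. 2367--2373, 1999.

\bibitem{feder}
T.~Feder, ``Reliable computation by networks in the presence of noise,'' \emph{IEEE Transactions on Information Theory}, vol.~35, no.~3, pp. 569--571, 1989.

\bibitem{polyanskiy}
Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017, pp. 211--249.

\bibitem{makur}
A.~Makur, E.~Mossel, and Y.~Polyanskiy, ``Broadcasting on random directed acyclic graphs,'' \emph{IEEE Transactions on Information Theory}, vol.~66, no.~2, pp. 780--812, 2020.

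\bibitem{shutty}
N.~Shutty, M.~Wootters, and P.~Hayden, ``Tight limits on nonlocality from nontrivial communication complexity; a.k.a. reliable computation with asymmetric gate noise,'' arXiv:1809.09748, 2018.

\bibitem{stavskaya}
O.~N. Stavskaya and I.~I. Piatetski-Shapiro, ``On homogeneous nets of spontaneously active elements,'' \emph{Problemy Kibernetiki}, vol.~20, pp. 91--106, 1968.

\bibitem{holley}
R.~Holley and D.~Stroock, ``Dual processes and their application to infinite interacting systems,'' \emph{Advances in Mathematics}, vol.~32, pp. 149--174, 1979.

\bibitem{griffeath}
D.~Griffeath, \emph{Additive and Cancellative Interacting Particle Systems}, Lecture Notes in Mathematics, vol.~724. Springer, 1979.

\bibitem{marcovici}
I.~Marcovici, M.~Sablik, and S.~Taati, ``Ergodicity of some classes of cellular automata subject to noise,'' \emph{Electronic Journal of Probability}, vol.~24, 2019.

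\bibitem{chilappagari}
S.~K. Chilappagari and B.~Vasi\'c, ``Reliable memories built from unreliable components based on expander graphs,'' arXiv:0705.0044, 2007.

\bibitem{sipser}
M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Transactions on Information Theory}, vol.~42, no.~6, pp. 1710--1722, 1996.

\bibitem{harris}
T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~56, pp. 13--20, 1960.

\bibitem{bk}
J.~van den Berg and H.~Kesten, ``Inequalities with applications to percolation and reliability,'' \emph{Journal of Applied Probability}, vol.~22, no.~3, pp. 556--569, 1985.

\end{thebibliography}

\end{document}
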